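# An elementary proof of the central limit theorem for the false discovery proportion of threshold procedures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neuvial [11] showed that, for independent $p$-values, the False Discovery Proportion (FDP) of any multiple testing procedure with a Hadamard-differentiable threshold function is asymptotically Gaussian. Existing proofs differentiate the FDP as a functional of two distribution functions, and then invoke Donsker's theorem and the functional Delta method.

We give a short proof that needs none of these three steps. It consists of an exact identity for the FDP, a fourth moment bound for binomial variables, and the central limit theorem for bounded real variables. It also yields a linear expansion of the FDP. A direct argument then verifies the differentiability condition for procedures defined by a rejection curve.

## 1. Introduction

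When many hypotheses are tested at once, errors are commonly measured by the False Discovery Proportion (FDP), the fraction of true null hypotheses among those rejected. The procedure of Benjamini and Hochberg [1], denoted by BH95, and its adaptive versions such as that of Storey [14], are designed to control the mean of the FDP, called the False Discovery Rate (FDR). A single experiment produces only one value of the FDP, so its fluctuations matter too.

Genovese and Wasserman [7] described these fluctuations at deterministic thresholds. Neuvial [11, Theorem 3.2] (see also the corrigendum [12]) obtained a central limit theorem at any threshold that is a Hadamard-differentiable function of the empirical distribution of the $p$-values. His proof first shows that the proportions of rejections and of false rejections are Hadamard-differentiable functionals. It then derives a three-dimensional limit theorem from Donsker's theorem and the functional Delta method, and applies the Delta method again to a ratio.

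The most concise treatment of the general theorem that we know is that of Delattre and Roquain [3, section 3.2]. It follows the same route, and leaves the differentiability of the FDP functional to standard computations. Later work under dependence [4, 9] also takes this route. Izmirlian [8] gave a simpler argument for the BH95 procedure alone, in a mixture model, using a limit theorem for randomly stopped processes.

We prove the general theorem without any weak convergence of processes. Beyond elementary analysis and probability, we quote only the Riesz representation theorem and the central limit theorem for bounded i.i.d. real variables. The individual devices are classical, and are credited in section 2.3. The contribution of this note is the reduction of the theorem to them.

**Organization of the paper.** Section 2 sets out the model and the identity on which the proof rests. Section 3 states the theorem and two complements, which are applied to standard procedures in section 4. Section 5 compares the argument with earlier ones. The proofs are in section 6.

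## 2. Background and notation

### *2.1. Background*

**Model.** We work in the setting of [11]. The $m$ hypotheses are divided into a deterministic set $S_0$ of $m_0$ true nulls and a set $S_1$ of $m_1=m-m_0$ alternatives. The $p$-values $P_1,\dots,P_m$ are independent, and $P_i$ has distribution function $G_j$ for $i\in S_j$. Here $G_0(t)=t$, and $G_1$ is concave and has a density that is continuous on $(0,1]$.

We assume that $m_0/m\to\pi_0$, and write
$$\pi_1=1-\pi_0,\qquad G=\pi_0G_0+\pi_1G_1,\qquad g=G',\qquad b_m=\sqrt m\,(m_0/m-\pi_0).$$
As $G(t)\ge t$, the positive False Discovery Rate $\mathsf p(t)=\pi_0t/G(t)$ is defined and differentiable on $(0,1]$. Its derivative is denoted by $\dot{\mathsf p}$.

### *2.2. Formalism*

**Threshold functions.** Let $D[0,1]$ and $C[0,1]$ be the spaces of cadlag and of continuous functions on $[0,1]$, with the supremum norm $\|\cdot\|$. Let $\widehat{\mathbb G}_m$ be the empirical distribution function of the $p$-values. A *threshold function* is a map $\mathcal T:D[0,1]\to[0,1]$. The associated procedure rejects hypothesis $i$ when $P_i\le\widehat\tau_m$, where $\widehat\tau_m=\mathcal T(\widehat{\mathbb G}_m)$. As usual, thresholds are assumed to be measurable functions of the $p$-values.

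**An identity for the FDP.** The FDP at threshold $t$ is
$$\mathsf{FDP}_m(t)=\frac{\#\{i\in S_0: P_i\le t\}}{\#\{i: P_i\le t\}\vee1}.$$
For $j=0,1$, let
$$W_{j,m}(t)=\sqrt m\left(\frac{\#\{i\in S_j:P_i\le t\}}m-\pi_jG_j(t)\right),$$
and let $W_m=W_{0,m}+W_{1,m}=\sqrt m(\widehat{\mathbb G}_m-G)$. Since $\pi_0t=\mathsf p(t)G(t)$, we have
$$\sqrt m\,\big(\mathsf{FDP}_m(t)-\mathsf p(t)\big)=\frac{W_{0,m}(t)-\mathsf p(t)W_m(t)}{\widehat{\mathbb G}_m(t)}\tag{1}$$
whenever $t>0$ and $\widehat{\mathbb G}_m(t)>0$. This holds for every sample, so $t$ may depend on the data.

### *2.3. Overview of main results*

Identity (1) reduces Theorem 3.1 below to a limit of real numbers, along any sequence of samples for which $W_{0,m}$ and $W_{1,m}$ converge uniformly to continuous functions (Lemma 6.1). A moment bound shows that such sequences can always be extracted, once events of small probability are discarded (Lemma 6.2). The FDP is therefore close to a sum of independent bounded variables.

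Identity (1) is the usual linearization of a ratio, and evaluating the processes of [7] at a random threshold is the viewpoint of [8, 11]. Lemma 6.2 is the dyadic argument of Kolmogorov and Chentsov, combined with a standard use of monotonicity (see [2]). Removing a remainder by compactness and then applying the ordinary central limit theorem is the von Mises method, as developed by Reeds [13] and Fernholz [5]. The proof of Proposition 3.4 is modelled on the differentiation of quantiles [15, chapter 21].

## 3. Asymptotic properties of threshold procedures

The regularity condition is that of [11], written out in full.

**Condition C.1** (Hadamard differentiability). *We have $\tau^\star:=\mathcal T(G)>0$, and there is a continuous linear form $\dot{\mathcal T}_G$ on $C[0,1]$ such that*
$$\frac{\mathcal T(G+s_nH_n)-\mathcal T(G)}{s_n}\to\dot{\mathcal T}_G(H)\tag{2}$$
*whenever $0<s_n\to0$, $H_n\in D[0,1]$, $H\in C[0,1]$ and $\|H_n-H\|\to0$.*

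By the Riesz representation theorem, $\dot{\mathcal T}_G(H)=\int H\,d\mu$ for a finite signed measure $\mu$ on $[0,1]$. This formula extends $\dot{\mathcal T}_G$ to a continuous linear form on $D[0,1]$, and we use this extension throughout.

### *3.1. Asymptotic False Discovery Proportion*

Let $\mathsf p^\star=\mathsf p(\tau^\star)$. Define a continuous linear form on $D[0,1]^2$ by
$$L(H_0,H_1)=\frac{H_0(\tau^\star)-\mathsf p^\star H(\tau^\star)}{G(\tau^\star)}+\dot{\mathsf p}(\tau^\star)\,\dot{\mathcal T}_G(H),\qquad H=H_0+H_1.$$
Let $\mathbb B_0,\mathbb B_1$ be independent standard Brownian bridges, and set $\mathbb W_j=\sqrt{\pi_j}\;\mathbb B_j\circ G_j$ and $\mathbb Z=\mathbb W_0+\mathbb W_1$.

**Theorem 3.1** (Neuvial [11, Theorem 3.2]). *Assume Condition C.1.*

*(i) If $b_m\to0$, then*
$$\sqrt m\,(\widehat\tau_m-\tau^\star)=\dot{\mathcal T}_G(W_m)+o_P(1)\rightsquigarrow\dot{\mathcal T}_G(\mathbb Z).$$

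*(ii) The False Discovery Rate $\mathbb E[\mathsf{FDP}_m(\widehat\tau_m)]$ converges to $\mathsf p^\star$.*

*(iii) If $b_m\to0$, then*
$$\sqrt m\,\big(\mathsf{FDP}_m(\widehat\tau_m)-\mathsf p^\star\big)=L(W_{0,m},W_{1,m})+o_P(1)\rightsquigarrow X:=L(\mathbb W_0,\mathbb W_1).$$

For $0<\pi_0<1$, put $\mathbb Z_j=\mathbb W_j/\pi_j$, so that $\mathbb Z=\pi_0\mathbb Z_0+\pi_1\mathbb Z_1$. As $\pi_0/G(\tau^\star)=\mathsf p^\star/\tau^\star$ and $\pi_1/G(\tau^\star)=(1-\mathsf p^\star)/G_1(\tau^\star)$, the limit takes the form given in [11]:
$$X=\mathsf p^\star(1-\mathsf p^\star)\left(\frac{\mathbb Z_0(\tau^\star)}{\tau^\star}-\frac{\mathbb Z_1(\tau^\star)}{G_1(\tau^\star)}\right)+\dot{\mathsf p}(\tau^\star)\,\dot{\mathcal T}_G(\mathbb Z).$$

*Remark* 3.2 (Relation to the original statement).

(a) Here $\mathbb Z_j=\pi_j^{-1/2}\,\mathbb B_j\circ G_j$. The factor $\pi_j^{-1/2}$ is missing from the text of [11]. It is required because group $j$ contains about $\pi_jm$ observations, not $m$. Our normalization agrees with [3, Lemma 3.3].

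(b) The theorem is stated in [11] under the convention $m_0/m=\pi_0$, that is, $b_m=0$. Our assumption $b_m\to0$ is weaker, and cannot be relaxed further: for $\mathcal T\equiv1$, the left-hand side of (iii) equals $b_m$, whereas $X=0$.

### *3.2. Asymptotically equivalent procedures*

The same proof covers the finite-sample corrections considered in [11, Proposition 3.6].

**Proposition 3.3.** *Assume Condition C.1 and $b_m\to0$. Suppose that $\mathcal T(F-\varepsilon_m)\le\mathcal T_m(F)\le\mathcal T(F)$ for all $F\in D[0,1]$, where $\sqrt m\,\varepsilon_m\to0$. Then (i) and (iii) also hold with $\mathcal T_m(\widehat{\mathbb G}_m)$ in place of $\widehat\tau_m$. In particular, the FDPs of the two procedures differ by $o_P(m^{-1/2})$.*

### *3.3. Regularity conditions*

The usual procedures have threshold functions of the form
$$\mathcal T(F)=\sup\{u\in[0,\bar u]: F(u)\ge r(\mathcal A(F),u)\},\qquad\sup\emptyset=0.$$
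Here $0<\bar u\le1$, the *level function* $\mathcal A$ takes values in an interval $J$, and the *rejection curve* $r(\alpha,u)$ is continuous on $J\times[0,\bar u]$. Let $a=\mathcal A(G)$ and $\tau^\star=\mathcal T(G)$.

**Condition C.2** (Last crossing). *We have $0<\tau^\star<\bar u$, the function $r$ is differentiable at $(a,\tau^\star)$, and $d:=\partial_ur(a,\tau^\star)-g(\tau^\star)>0$.*

In the terminology of [11], $\mathcal T(G)$ is an interior right crossing point. It need not be the only one. The next result corresponds to [11, Corollary 7.12].

**Proposition 3.4.** *Assume Condition C.2, and that $\mathcal A$ is Hadamard-differentiable at $G$ in the sense of (2). Then Condition C.1 holds, with*
$$\dot{\mathcal T}_G(H)=\frac{H(\tau^\star)-\partial_\alpha r(a,\tau^\star)\,\dot{\mathcal A}_G(H)}{d}.$$

## 4. Results for procedures of interest

**One-stage adaptive procedures.** For these procedures, such as the truncated procedure of [6], $\mathcal A$ is constant. Under Condition C.2, Theorem 3.1 applies with $\dot{\mathcal T}_G(H)=H(\tau^\star)/d$.

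**BH95 and plug-in procedures.** Let $r(\alpha,u)=u/\alpha$ and $\bar u=1$, and suppose that $\mathcal A$ is Hadamard-differentiable at $G$ with $1/g(0^+)<a<1$. Then $0<\tau^\star<1$ and $G(\tau^\star)=\tau^\star/a$. The nonincreasing function $g$ has mean $1/a$ on $(0,\tau^\star)$ and exceeds $1/a$ near $0$. Hence $d=1/a-g(\tau^\star)>0$, and Condition C.2 holds.

We have $\mathsf p^\star=\pi_0a$ and $\dot{\mathsf p}(\tau^\star)=\pi_0a^2d/\tau^\star$. The terms of $X$ in $\mathbb Z(\tau^\star)$ cancel, leaving
$$X=\frac{a}{\tau^\star}\,\mathbb W_0(\tau^\star)+\pi_0\,\dot{\mathcal A}_G(\mathbb Z).$$
For BH95, $\mathcal A\equiv\alpha$, and $X$ has variance $\pi_0\alpha^2(1-\tau^\star)/\tau^\star$. For the procedure of [14], $\mathcal A(F)=\alpha(1-\lambda)/(1-F(\lambda))$ near $G$, and $\dot{\mathcal A}_G(\mathbb Z)=a\,\mathbb Z(\lambda)/(1-G(\lambda))$.

## 5. Concluding remarks

**Comparison with earlier proofs.** Table 1 lists what replaces each step of the earlier proofs of the general theorem.

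TABLE 1. *Ingredients of the proofs of Theorem 3.1*

| Step | Proofs in [11, 3] | Section 6.1 |
|---|---|---|
| From threshold to FDP | Hadamard differentiation of composite functionals | Identity (1) |
| Control of the sample | Donsker's theorem (quoted) | Lemma 6.2 (proved) |
| Passage to the limit | Functional Delta method (quoted) | One subsequence, and the scalar central limit theorem |

A reader who prefers to quote Donsker's theorem needs only Lemma 6.1. The limit laws in (i) and (iii) then follow from the extended continuous mapping theorem [15, Theorem 18.11]. Separately, the proof of Proposition 3.4 replaces the eight statements 7.5 to 7.12 of [11].

**The role of equicontinuity.** Some estimate like Lemma 6.2 is unavoidable, because Theorem 3.1(i) itself implies that $W_m$ is asymptotically equicontinuous. To see this, fix $\varepsilon>0$ and $\delta_m\downarrow0$, and let $w(H,\delta)=\sup_{|u-v|\le\delta}|H(u)-H(v)|$. Set $\mathcal T(F)=(1+m^{-1/2})/2$ if $F$ is the empirical distribution function of $m$ distinct points and $\sqrt m\,w(F-G,\delta_m)>\varepsilon$. Set $\mathcal T(F)=1/2$ otherwise.

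If the functions $G+s_nH_n$ in (2) are of the first kind, with $m(n)$ points, then $m(n)\to\infty$ and
$$\varepsilon\,m(n)^{-1/2}<s_n\,w(H_n,\delta_{m(n)})=o(s_n).$$
So Condition C.1 holds with $\dot{\mathcal T}_G=0$, and (i) says that $\mathbb P(w(W_m,\delta_m)>\varepsilon)\to0$.

## 6. Proof of main results

### *6.1. Asymptotic FDP: general threshold functions*

The first lemma involves no probability.

**Lemma 6.1.** *Assume Condition C.1. For each $m$ in an infinite set of integers, fix a sample of size $m$. Suppose that along this set $\|W_{j,m}-H_j\|\to0$ for $j=0,1$, with $H_j\in C[0,1]$. Then*
$$\sqrt m\,(\widehat\tau_m-\tau^\star)\to\dot{\mathcal T}_G(H_0+H_1),\qquad\sqrt m\,\big(\mathsf{FDP}_m(\widehat\tau_m)-\mathsf p^\star\big)\to L(H_0,H_1).$$

*Proof of Lemma 6.1.* As $\widehat{\mathbb G}_m=G+m^{-1/2}W_m$, the first limit is (2). In particular $\widehat\tau_m\to\tau^\star$. By uniform convergence and continuity, $W_{j,m}(\widehat\tau_m)\to H_j(\tau^\star)$ and $\widehat{\mathbb G}_m(\widehat\tau_m)\to G(\tau^\star)>0$. For large $m$, identity (1) gives
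$$\sqrt m\,\big(\mathsf{FDP}_m(\widehat\tau_m)-\mathsf p^\star\big)=\frac{W_{0,m}(\widehat\tau_m)-\mathsf p(\widehat\tau_m)W_m(\widehat\tau_m)}{\widehat{\mathbb G}_m(\widehat\tau_m)}+\sqrt m\,\big(\mathsf p(\widehat\tau_m)-\mathsf p(\tau^\star)\big).$$
The two terms converge to the two terms of $L(H_0,H_1)$. □

**Lemma 6.2.** *Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, with $0\le n\le m$, and let $\beta(u)=m^{-1/2}\sum_{i\le n}(\mathbf 1_{U_i\le u}-u)$. There is a random variable $K\ge0$, with $\mathbb E[K]$ bounded by an absolute constant, such that for every integer $k$ with $1\le2^k\le m$,*
$$|\beta(u)-\beta(v)|\le K2^{-k/8}\quad\text{whenever }u,v\in[0,1]\text{ and }|u-v|\le2^{-k}.\tag{3}$$
*In particular $\|\beta\|\le K$, as $\beta(0)=0$.*

*Proof of Lemma 6.2.* Define $\ell$ by $2^\ell\le m<2^{\ell+1}$, and let
$$M=\max_{0\le k\le\ell}\ \max_{1\le i\le2^k}\ 2^{k/8}\,\big|\beta(i2^{-k})-\beta((i-1)2^{-k})\big|.$$
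The fourth central moment of a binomial $(n,q)$ variable is at most $nq+3n^2q^2$, hence at most $4m^2q^2$ if $q\ge1/m$. Bounding the maximum by a sum gives
$$\mathbb E[M^4]\le\sum_{k\ge0}2^k\cdot2^{k/2}\cdot4\cdot2^{-2k}<14.$$

Let $u_k=2^{-k}\lfloor2^ku\rfloor$. For $1\le k\le\ell$ we have $|\beta(u_k)-\beta(u_{k-1})|\le M2^{-k/8}$. The function $u\mapsto\beta(u)+\sqrt m\,u$ is nondecreasing, so comparing $u$ with its two neighbors on the grid of mesh $2^{-\ell}$ gives
$$|\beta(u)-\beta(u_\ell)|\le M2^{-\ell/8}+\sqrt m\,2^{-\ell}\le(M+2)2^{-\ell/8}.$$
Adding these bounds, we obtain for $0\le k\le\ell$
$$|\beta(u)-\beta(u_k)|\le(M+2)\sum_{i\ge k}2^{-i/8}\le13(M+2)2^{-k/8}.$$
If $|u-v|\le2^{-k}$, then $u_k$ and $v_k$ are equal or adjacent on the grid of mesh $2^{-k}$. Thus (3) holds with $K=27(M+2)$. □

*Proof of Theorem 3.1.* The statement depends only on the law of the $p$-values. We may therefore take $P_i=G_j^{-1}(U_i)$ for $i\in S_j$, where $G_j^{-1}$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$. Let $\beta_{j,m}$ be the function of Lemma 6.2 for $(U_i)_{i\in S_j}$, and let $K_m$ be the sum of the two corresponding variables $K$. Then $\mathbb E[K_m]\le C$ for an absolute constant $C$, and
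$$W_{j,m}=\beta_{j,m}\circ G_j+(-1)^jb_mG_j.\tag{4}$$

*The expansions in (i) and (iii).* Assume that $b_m\to0$, and let
$$\Delta_m=\big|\sqrt m\,(\widehat\tau_m-\tau^\star)-\dot{\mathcal T}_G(W_m)\big|+\big|\sqrt m\,(\mathsf{FDP}_m(\widehat\tau_m)-\mathsf p^\star)-L(W_{0,m},W_{1,m})\big|.$$
Fix $c,\varepsilon>0$. We claim that the event $\{K_m\le c,\ \Delta_m>\varepsilon\}$ is empty for all large $m$.

If not, choose one sample in this event for infinitely many $m$. As $\|\beta_{j,m}\|\le c$, a diagonal extraction gives a subsequence along which both $\beta_{j,m}$ converge at every dyadic point. Along this subsequence, (3) gives
$$\limsup_{m,m'\to\infty}\|\beta_{j,m}-\beta_{j,m'}\|\le2c\,2^{-k/8}\qquad\text{for every }k.$$
So $\beta_{j,m}$ converges uniformly. Its limit satisfies (3) for every $k$ with $K=c$, and is therefore continuous. By (4), Lemma 6.1 applies. As $\dot{\mathcal T}_G$ and $L$ are continuous, $\Delta_m\to0$ along the subsequence, a contradiction.

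The claim and Markov's inequality give $\limsup_m\mathbb P(\Delta_m>\varepsilon)\le C/c$. Since $c$ is arbitrary, $\Delta_m=o_P(1)$.

*The limit laws in (i) and (iii).* Both $\dot{\mathcal T}_G(H_0+H_1)$ and $L(H_0,H_1)$ have the form $\Lambda(H_0,H_1)=\sum_j\int H_j\,d\nu_j$, with finite signed measures $\nu_0,\nu_1$. The functions $\varphi_j(x)=\nu_j([x,1])$ are bounded, and
$$\Lambda(W_{0,m},W_{1,m})=\sum_{j=0,1}\frac1{\sqrt m}\sum_{i\in S_j}\big(\varphi_j(P_i)-\mathbb E[\varphi_j(P_i)]\big)+O(|b_m|).$$
The two inner sums are independent. By the central limit theorem for i.i.d. variables, the limit law is $\mathcal N(0,\pi_0\sigma_0^2+\pi_1\sigma_1^2)$, where $\sigma_j^2$ is the variance of $\varphi_j(P_i)$ for $i\in S_j$. (A group with $\pi_j=0$ is negligible, as its variance tends to $0$.) By Fubini's theorem,
$$\sigma_j^2=\iint\big(G_j(s\wedge t)-G_j(s)G_j(t)\big)\,\nu_j(ds)\,\nu_j(dt)=\operatorname{Var}\int\mathbb B_j\circ G_j\,d\nu_j.$$
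The limit is therefore the law of the centered Gaussian variable $\Lambda(\mathbb W_0,\mathbb W_1)$.

*Assertion (ii).* Here we only know that $b_m/\sqrt m\to0$. By (4), $\|W_{j,m}\|/\sqrt m\le(K_m+|b_m|)/\sqrt m$, which tends to $0$ in probability. Moreover $\mathcal T$ is continuous at $G$: if $\|F_n-G\|\to0$, apply (2) with $s_n=\|F_n-G\|^{1/2}+1/n$, $H_n=(F_n-G)/s_n$ and $H=0$.

Hence $\widehat\tau_m\to\tau^\star$ and $\widehat{\mathbb G}_m(\widehat\tau_m)\to G(\tau^\star)>0$ in probability. Dividing (1) by $\sqrt m$ shows that $\mathsf{FDP}_m(\widehat\tau_m)\to\mathsf p^\star$ in probability. As the FDP lies in $[0,1]$, its mean converges to $\mathsf p^\star$. □

*Proof of Proposition 3.3.* In the setting of Lemma 6.1, both $W_m$ and $W_m-\sqrt m\,\varepsilon_m$ converge uniformly to $H=H_0+H_1$. Applying (2) to the two bounds on $\mathcal T_m$ gives $\sqrt m\,(\mathcal T_m(\widehat{\mathbb G}_m)-\tau^\star)\to\dot{\mathcal T}_G(H)$. No other property of the threshold was used in the proofs of Lemma 6.1 and of (i) and (iii). □

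### *6.2. Asymptotic FDP: specific threshold functions*

*Proof of Proposition 3.4.* Let $F_n=G+s_nH_n$ be as in (2), and let $t_n=\mathcal T(F_n)$. Write
$$\psi_n=F_n-r(\mathcal A(F_n),\cdot),\qquad\psi=G-r(a,\cdot),\qquad h=H(\tau^\star)-\partial_\alpha r(a,\tau^\star)\dot{\mathcal A}_G(H).$$
We must show that $(t_n-\tau^\star)/s_n\to h/d$.

The function $\psi$ is continuous. By the definition of $\tau^\star\in(0,\bar u)$, it vanishes at $\tau^\star$ and is negative on $(\tau^\star,\bar u]$. As $\mathcal A(F_n)=a+s_n\dot{\mathcal A}_G(H)+o(s_n)$, we have $\psi_n\to\psi$ uniformly. For any sequence $u_n\to\tau^\star$, first-order expansions of $G$ and $r$ give
$$\psi_n(u_n)=s_n\big(h+o(1)\big)-(u_n-\tau^\star)\big(d+o(1)\big).\tag{5}$$

Let $x<h/d$. By (5), $\psi_n(\tau^\star+s_nx)>0$ for large $n$, so that $t_n\ge\tau^\star+s_nx$. Thus $\liminf(t_n-\tau^\star)/s_n\ge h/d$.

For large $n$ the set $\{\psi_n\ge0\}$ is therefore nonempty, and it contains a point $u_n\in[t_n-s_n^2,t_n]$. Every limit point $u$ of $(u_n)$ satisfies $u\ge\tau^\star$ and $\psi(u)\ge0$, so $u_n\to\tau^\star$. Now (5) and $\psi_n(u_n)\ge0$ give $(u_n-\tau^\star)/s_n\le h/d+o(1)$. Hence $\limsup(t_n-\tau^\star)/s_n\le h/d$. □
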